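# The Amount of Data Required for Reliable Recognition in Arbitrary, Object-Independent Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bounds on the data needed for recognition are usually derived from a statistical model of the clutter. We dispense with that model. The clutter may be any set of at most $N$ features, provided that it is independent of the object. The object has a known distribution and supplies at most $k$ features. For every such object, and every task with finitely many answers and bounded loss, we prove that the worst clutter is no more harmful than $O(N\log 2k)$ random copies of the object, up to any prescribed additive error. We then consider localizing a planar curve in a random affine pose, to within the measurement accuracy $\Delta$. The curve is piecewise smooth and has no continuous partial affine symmetry. For fixed $k$ and $k\le N\le k/\Delta$, the shortest reliable list of poses has size of order $N+\Delta^{-6}(N\Delta)^k$. The two terms are forced by decoys and by uniform clutter, so no other clutter is essentially worse. For large $k$, a linear program attains the corresponding bound with an arbitrarily small relative loss in the exponent. In contrast, every procedure that treats a consistent subset as sufficient evidence can be forced to report order $(N/k)^6$ poses.

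**Index Terms**—Object recognition, localization, clutter, performance analysis, list decoding, minimax risk.

## 1 INTRODUCTION

A recognition procedure receives a set of image features. A few come from the object, and the rest come from everything else in the scene. How many features must the object supply?

The known answers depend on assumptions about the rest. Grimson and Huttenlocher [2] analyzed uniformly scattered clutter, and Sarachik [3] estimated its density locally. Later theories of geometric detection also measure evidence against a uniform background [4], [5]. Lindenbaum [1] brought shape, transformation class, accuracy and clutter into a single bound. His model admits other objects, but it postulates that they do not combine to support a false hypothesis.

Real clutter contains lattices, textures and fragments of similar shapes. We therefore ask how much more data is needed when we know only the amount of clutter, and that it is independent of the object.

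One loss is unavoidable. If the object has $k$ features, then $N$ clutter features can form $\lfloor N/k\rfloor$ perfect decoys, so the procedure must be allowed to return a list. Chance coincidences, which occur already in uniform clutter, lengthen this list. One might expect carefully structured clutter to do far more damage. We show the following.

1. For any known object distribution, arbitrary clutter reduces to a purely random scene made of copies of the object (Theorem 1). No geometric assumption is needed.
2. For affine localization of a curve without continuous partial symmetries, and $k\le N\le k/\Delta$, decoys and chance coincidences are the only obstacles (Theorem 2). The bounds match up to constants for fixed $k$, and nearly match for large $k$.
3. Verification by consistent subsets can need the sixth power of the optimal number of hypotheses (Claim 6).

The main idea is to *add* clutter. The procedure inserts many synthetic copies of the object into the image. The real object is then exchangeable with these copies, and the original clutter is too small to spoil more than a small fraction of them.

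The closest work lies outside computer vision. List-decodable learning [6] also tolerates a majority of arbitrary outliers, but its general guarantees use a number of inliers that grows as a power of the number of outliers. For example, the regression bound in [7] corresponds to $k$ of order $N^{2/3}$, and a square-root barrier is known for semirandom cliques [8]. Those models let the outliers depend on the hidden parameter. Under our weaker, independent adversary, a constant or logarithmic number of inliers can suffice. Independent planting in an arbitrary background has been studied for cliques [11]. The decoy argument is classical for arbitrarily varying channels [9], [10], where one is free to design the code. Here the code is dictated by the object.

Our proofs borrow several ideas. The reduction was suggested by the monotonicity of entropy increments of Kaimanovich and Vershik [12]. Revealing a random number of copies resembles the pinning argument of [13], and Lemma 3 uses the standard regret bound for Bayesian mixtures [14]. Exchangeability plays a role similar to its role in conformal prediction [15], and down-weighting data by convex optimization is common in robust statistics [6].

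Section 2 describes the model. Section 3 states both theorems and proves the reduction. Sections 4 and 5 derive the sufficient and the necessary list sizes. Section 6 treats verification by consistency, and Section 7 treats features with slope and curvature.

## 2 MODELING THE DATA AND THE TASK

### 2.1 The Object and the Clutter

An *object model* is the distribution of a pair $(\theta,S)$. Here $\theta$ describes the object, for example its identity and pose, and $S$ is a multiset of at most $k$ features. Descriptions and features take values in standard Borel spaces. The model may include a library, projection from 3D, random occlusion and correlated measurement errors. It is known to the procedure, which may draw samples from it.

The *clutter* is any multiset $B$ of at most $N$ features, fixed before $(\theta,S)$ is drawn. Equivalently, it is random, with an unknown distribution, and independent of $(\theta,S)$. The procedure knows $N$ and observes the unlabeled multiset
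$$X=S+B.$$

A *task* consists of a finite set of answers and a measurable loss $\ell(\theta,a)\in[0,1]$. The minimax risk, over randomized procedures, is
$$R^*(N)=\inf_{\hat a}\ \sup_{|B|\le N}\ E\,\ell(\theta,\hat a(S+B)).$$

We compare it with the risk in a random scene. Let $(\theta_1,S_1),(\theta_2,S_2),\ldots$ be independent samples from the model. Call $Y_m=S_1+\cdots+S_m$ a *heap* of $m$ objects, and put
$$R_m=\inf_{\hat a}E\,\ell(\theta_1,\hat a(Y_m)).$$
Since a procedure can add copies itself, $R_m$ is nondecreasing in $m$.

### 2.2 Planar Objects Under Affine Transformations

Our geometric results concern the following special case, based on [1]. The boundary is a continuous curve $\gamma$ made of finitely many $C^1$ arcs and parametrized by arc length. The pose $t(x)=Ax+b$ is uniform in an axis-parallel closed cube $T\subset\mathbb R^6$ of invertible affine maps. The *extended boundary* $V_t^\Delta$ is the $\Delta$-neighborhood of $t(\gamma)$. All extended boundaries lie in the image, which is the unit square.

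Given $t$, the object supplies $k$ independent features with a known density $f_t$, where
$$f_t\le c_0/\Delta,\qquad f_t=0\ \text{ outside }V_t^\Delta. \tag{1}$$
The uniform density on $V_t^\Delta$ is one example.

**DEFINITION 1.** *The boundary is* nondegenerate *if, for every nonzero affine map $\xi:\mathbb R^2\to\mathbb R^2$, the function*
$$\psi_\xi(u)=\det\big(\gamma'(u),\xi(\gamma(u))\big)$$
*is nonzero for almost every $u$.*

Thus no affine vector field is tangent to a part of the boundary of positive length. This excludes straight segments and conic arcs. Every closed regular analytic curve other than an ellipse is nondegenerate. Indeed, if $\psi_\xi$ vanishes on a set of positive measure, it vanishes identically. The flow of $\xi$ then preserves the curve, so it is a bounded affine group, and its nontrivial orbits are concentric ellipses.

Divide $T$ into $M$ congruent cubic *cells* of side between $\Delta/2$ and $\Delta$. For a cell $g$, let $W_g$ be the $C\Delta$-neighborhood of the boundary at its central pose. Choose $C$ so that $W_g$ contains $V_t^\Delta$ for all $t\in g$. This is the enclosing cover of [1], and
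$$M\asymp\Delta^{-6},\qquad \operatorname{area}(W_g)\le C\Delta. \tag{2}$$

Fix $0<\delta\le1/2$. Let $L^*(N,k)$ be the least $L$ for which some procedure reports at most $L$ cells and, for every clutter of size at most $N$, includes the true cell with probability at least $1-\delta$.

Throughout, $\Delta$ is sufficiently small. The positive constants $c,C$ may change from line to line and depend only on $\gamma,T,c_0,\delta$. Further dependence is shown by a subscript $k$ or $\varepsilon$.

## 3 ANALYSIS OF THE GENERAL RECOGNITION TASK

### 3.1 The Goal and the Main Results

We want to replace the supremum over all clutter sets by a single scene to which probabilistic analysis applies.

**THEOREM 1.** *For every object model with at most $k$ features, every task, and all integers $N,m\ge1$,*
$$R_{1+\lfloor N/k\rfloor}\ \le\ R^*(N)\ \le\ \big(\sqrt{R_m}+2\sqrt\eta\,\big)^2,\qquad \eta=\frac Nm\ln\Big(e+\frac{emk}{N}\Big). \tag{3}$$

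For $K\ge2$ and $m=\lceil KN\ln(ek)\rceil$, we have $\eta=O(K^{-1}\ln K)$, with an absolute constant. Neither the feature space nor the number of hypotheses enters.

In general, order $N$ copies are needed. If one feature is informative and the other $k-1$ are constant, then $N$ clutter features can do the work of $N$ copies.

**THEOREM 2.** *Consider the model of Section 2.2 with a nondegenerate boundary, and let $k\le N\le k/\Delta$.*

*(a) For every $k$,*
$$L^*(N,k)\ge c\left[\frac Nk+\Delta^{-6}\Big(\frac{cN\Delta}{k}\Big)^{k}\right].$$
*The first term is forced by random decoys, and the second by uniform clutter.*

*(b) Up to factors that may depend on $k$, but not on $N$ or $\Delta$,*
$$L^*(N,k)\asymp N+\Delta^{-6}(N\Delta)^k.$$

*(c) If $0<\varepsilon\le1/2$ and $k\ge600/\varepsilon$, then*
$$L^*(N,k)\le C_\varepsilon\left[\frac Nk+\Delta^{-6}\Big(\frac{C_\varepsilon N\Delta}{k}\Big)^{(1-\varepsilon)k}\right].$$
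*This bound is attained by sampling from the model and solving one linear program of size polynomial in $N$ and $1/\Delta$.*

EXAMPLE 1. Let $N\asymp\Delta^{-\nu}$ with $0<\nu<1$, and fix $k$. The list can be as short as the decoys permit, namely $O(N)$, exactly when
$$k\ge\frac{6-\nu}{1-\nu}.$$
For $\nu=1/2$, eleven features suffice against every clutter. With ten, even uniform clutter forces order $N^2$ hypotheses.

EXAMPLE 2. Let $N=\lfloor1/\Delta\rfloor$ and $k\sim x\ln N/\ln\ln N$. If $x>5$, a list of size $O(N/k)$ suffices against every clutter. If $0<x<5$, uniform clutter forces $N^{6-x-o(1)}$ hypotheses. Thus, for lists of the size that decoys force, dropping the clutter model does not change even the leading constant in the amount of data.

### 3.2 Replacing the Clutter by Copies of the Object

Regard the real object as $(\theta_1,S_1)$, and let the procedure draw $S_2,\ldots,S_m$. Write
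$$q_j(s\mid y)=\operatorname{Prob}\{S_1=s\mid Y_j=y\}.$$
Choose a version that, for every $y$, is a probability distribution on the finitely many submultisets of $y$. Let
$$\mathcal F_j=(Y_j,S_{j+1},\ldots,S_m).$$
By symmetry and independence, both $S_1$ and $S_j$ have conditional distribution $q_j(\cdot\mid Y_j)$ given $\mathcal F_j$.

The procedure cannot evaluate this distribution, because it does not know which features are clutter. It can, however, learn to approximate it by predicting its own synthetic copies, one after another. Below, KL denotes relative entropy.

**LEMMA 3** (main). *There are distributions $p_1,\ldots,p_m$, computed from $X,S_2,\ldots,S_m$ alone, such that for every fixed $B$ with $|B|\le N$, each $p_j$ is a function of $\mathcal F_j$, and*
$$\frac1m\sum_{j=1}^m E\,\mathrm{KL}\big(q_j(\cdot\mid Y_j)\,\big\|\,p_j\big)\le\eta. \tag{4}$$

PROOF. The procedure knows the multisets
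$$X_j=X+S_2+\cdots+S_j=B+Y_j.$$
Let $\pi_m$ be the uniform distribution on the submultisets $D$ of $X_m$ with $|D|\le N$. These are the candidates for the clutter. Their number is at most
$$\sum_{i\le N}\binom{N+mk}{i}\le\Big(\frac{e(N+mk)}N\Big)^N=e^{m\eta}.$$
For $j=m,m-1,\ldots,1$, define
$$p_j(s)=\sum_D\pi_j(D)\,q_j(s\mid X_j-D),\qquad 
\pi_{j-1}(D)=\frac{\pi_j(D)\,q_j(S_j\mid X_j-D)}{p_j(S_j)}. \tag{5}$$

A candidate keeps positive weight only if $S_j\subset X_j-D$. Hence $\pi_j$ is supported on submultisets of $X_j$, and the subtractions are defined. Almost surely $q_j(S_j\mid Y_j)>0$ for all $j$. The true candidate $B$ therefore keeps positive weight, and the denominators are positive.

The distribution $p_j$ depends only on $X_m,S_m,\ldots,S_{j+1}$. For fixed $B$, it is thus a function of $\mathcal F_j$. Only $\pi_0$ requires knowing $S_1$, and the procedure does not use it.

Multiplying the updates for $D=B$ gives
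$$1\ge\pi_0(B)\ge e^{-m\eta}\prod_{j=1}^m\frac{q_j(S_j\mid Y_j)}{p_j(S_j)}.$$
Take logarithms and expectations. The negative part of each logarithm is integrable, since $E[p_j(S_j)/q_j(S_j\mid Y_j)]\le1$. Conditioning the $j$th term on $\mathcal F_j$ turns it into the $j$th relative entropy in (4). □

PROOF (of Theorem 1). The lower bound holds because $\lfloor N/k\rfloor$ independent copies are admissible clutter.

For the upper bound, fix versions $\ell_a(s)=E[\ell(\theta,a)\mid S=s]$ with values in $[0,1]$. For a finitely supported distribution $p$, put
$$\|p\|_a=\Big(\sum_s p(s)\ell_a(s)\Big)^{1/2}.$$
The procedure chooses $j$ uniformly from $\{1,\ldots,m\}$. It returns the answer $a_j$ minimizing $\|p_j\|_a$, breaking ties in a fixed order.

Abbreviate $q_j=q_j(\cdot\mid Y_j)$, and let $h_j=\|\sqrt{p_j}-\sqrt{q_j}\|_2$. The triangle inequality gives $\big|\|p_j\|_a-\|q_j\|_a\big|\le h_j$ for all $a$. Therefore
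$$\|q_j\|_{a_j}\le\min_a\|q_j\|_a+2h_j. \tag{6}$$

The answer $a_j$ is a function of $\mathcal F_j$, and $\theta_1$ is independent of $\mathcal F_j$ given $S_1$. Hence $E\|q_j\|_{a_j}^2$ is the risk of $a_j$. Similarly, $E\min_a\|q_j\|_a^2=R_j\le R_m$. Finally, the standard inequality $h_j^2\le\mathrm{KL}(q_j\|p_j)$ and Lemma 3 bound the average of $Eh_j^2$ by $\eta$. Apply Minkowski's inequality to (6), averaging over both $j$ and the data. □

## 4 FROM THE GENERAL TASK TO AFFINE LOCALIZATION

### 4.1 The Features of a Random Instance

**LEMMA 4.** *Let $x_1,\ldots,x_6$ be features drawn from one random instance of a nondegenerate boundary. For every cell $g$,*
$$\operatorname{Prob}\{x_1\in W_g\}\le C\Delta,\qquad \operatorname{Prob}\{x_1,x_2\in W_g\}\le C\Delta^{3/2}. \tag{7}$$
*Moreover, for every $\beta>0$ there is $\tau>0$, independent of $\Delta$, such that for Borel sets $H\subset\mathbb R^{12}$,*
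$$\operatorname{vol}(H)\le\tau\quad\Longrightarrow\quad\operatorname{Prob}\{(x_1,\ldots,x_6)\in H\}\le\beta. \tag{8}$$

PROOF. Let $y_i=t(\gamma(u_i))+2\Delta z_i$, where the $u_i$ are uniform curve parameters and the $z_i$ are uniform in the unit disc, all independent. Each point of $V_t^\Delta$ is within $2\Delta$ of $t(\gamma(u))$ for an interval of parameters of length at least $c\Delta$. Given $t$, the density of $y_i$ is therefore at least $c/\Delta$ on $V_t^\Delta$. By (1), it suffices to prove the assertions for the $y_i$.

Given everything except the translation $b$, the point $y_1$ has bounded density. This proves the first bound in (7).

For the second, condition on the $u_i$ and $z_i$, and let $s=|\gamma(u_2)-\gamma(u_1)|$. The two coordinates of $A(\gamma(u_2)-\gamma(u_1))$ are independent, with densities at most $C/s$. Thus $(y_1,y_2)$ has density at most $C/s^2$, and the conditional probability is at most $C\min(\Delta,\Delta^2/s^2)$.

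The curve splits into finitely many arcs on each of which $\gamma'$ stays within $60^\circ$ of a fixed direction. Hence $\operatorname{Prob}\{s\le a\}\le Ca$, and
$$E\min(\Delta,\Delta^2/s^2)\le\int_0^\Delta C\Delta\,y^{-1/2}\,dy\le C\Delta^{3/2}.$$

For (8), we first show that the six functionals $\xi\mapsto\psi_\xi(u_i)$ are almost surely linearly independent. Given fewer than six of them, choose $\xi\ne0$ in their common kernel. By nondegeneracy, the next functional almost surely does not vanish on $\xi$.

Now consider the map between 12-dimensional spaces
$$\Phi(t,u_1,\ldots,u_6)=\big(t(\gamma(u_i))\big)_{i\le6}.$$
If $(\dot t,\dot u)$ is in the kernel of its derivative, then $\xi=A^{-1}\dot t$ satisfies $\xi(\gamma(u_i))+\dot u_i\gamma'(u_i)=0$. Thus $\psi_\xi(u_i)=0$ for all $i$, which almost surely forces $\dot t=0$ and then $\dot u=0$.

So $\Phi$ is a local diffeomorphism almost everywhere, and $\Phi(t,u)$ has an integrable density that does not depend on $\Delta$. Absolute continuity of its integral gives (8) for $\Phi(t,u)$. Conditioning on the $z_i$ only translates $H$, so (8) holds for the $y_i$ as well. □

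### 4.2 A Fixed Number of Features

PROOF (of the upper bound in Theorem 2(b)). Choose an integer $m$ with $N\le m\le C_kN$ and $\eta\le\delta/16$. Then $m\Delta\le C_k$. By Theorem 1, it suffices to succeed in a heap of $m$ objects with error at most $\delta/4$.

The joint density of $j$ features of one instance is
$$\rho_j(x_1,\ldots,x_j)=E_t\prod_{i\le j}f_t(x_i).$$
Call a $k$-tuple $x$ *typical* if, for every nonempty $I\subset\{1,\ldots,k\}$,
$$\rho_{|I|}(x_I)\le K\Delta^{-\max(|I|-6,\,0)}. \tag{9}$$
For $j\le6$, the set $\{\rho_j>K\}$ has volume at most $1/K$. By (8), its probability tends to zero as $K\to\infty$, uniformly in $\Delta$. For $j>6$, (1) gives $\rho_j\le(c_0/\Delta)^{j-6}\rho_6$. We can therefore fix $K=C_k$ so that the features of an instance are typical with probability at least $1-\delta/8$.

Report every cell $g$ for which $W_g$ contains a typical $k$-tuple of distinct heap features. The true cell is reported whenever $S_1$ is typical.

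To count the reported cells, classify tuples by the partition $\mathcal P$ of their indices according to the copy of origin. There are at most $k^km^{|\mathcal P|}$ tuples of a given type, and different blocks are independent. By (2) and (9), a block $I$ satisfies (9) and lies in $W_g$ with probability at most $C_k\Delta^{\min(|I|,6)}$. The expected number of reported cells is thus at most
$$C_k\,\Delta^{-6}\sum_{\mathcal P}\ \prod_{I\in\mathcal P}m\Delta^{\min(|I|,6)}. \tag{10}$$

Every factor in the product is at most $m\Delta\le C_k$. A partition with a block of size at least six therefore contributes at most $C_km$. Any other partition contributes at most $C_k\Delta^{-6}(m\Delta)^k$.

Truncate the list at $8/\delta$ times the resulting bound. By Markov's inequality this adds at most $\delta/8$ to the error. □

### 4.3 A Large Number of Features

For large $k$, we use only $O(N/k)$ copies and tolerate the loss of a small fraction of the object's features. Assume $0<\varepsilon\le1/2$ and $k\ge600/\varepsilon$.

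Give each feature $x$ a weight $w(x)\in[0,1]$. Define the score of a cell and the total *overflow* by
$$H_w(g)=\sum_{x\in W_g}w(x),\qquad F(w)=\sum_g\big(H_w(g)-(1-\varepsilon/2)k\big)_+.$$
The score is a weighted Hough transform. The next lemma shows that randomly placed instances rarely combine to produce a high score. It plays the role of the noncooperation postulate in [1].

**LEMMA 5.** *For every $\beta'>0$, the $k$-point sets can be classified as good or bad so that an instance is bad with probability at most $\beta'$, and the following holds. In a heap with $m\Delta\le c$, give weight one to the features of good copies and weight zero to the rest. These weights $w_0$ satisfy*
$$EF(w_0)\le Kk\big[m+\Delta^{-6}(Cm\Delta)^{(1-\varepsilon)k}\big], \tag{11}$$
*where $K$ depends on $\varepsilon$ and $\beta'$, but not on $m,k,\Delta$.*

PROOF. *1) Good copies.* Put $r=\lfloor\varepsilon k/50\rfloor$ and $\kappa=(\varepsilon/100)^6$. Since $r-5\ge\varepsilon k/100$, any $r$ of the $k$ features contain at least a fraction $\kappa$ of the six-element subsets.

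Call a six-tuple *regular* if it lies in at most $K_0$ of the sets $W_g$. By (2), $\sum_g\operatorname{area}(W_g)^6\le C$. Hence the irregular tuples have volume at most $C/K_0$. By (8), we can choose $K_0$ so that six features of an instance are irregular with probability at most $\beta'\kappa/2$.

Call a copy *good* if at most a fraction $\kappa/2$ of its six-element subsets are irregular. By Markov's inequality, a copy is bad with probability at most $\beta'$.

*2) Cells attached to a copy.* Let $Z_i(g)=|S_i\cap W_g|$. Say that $g$ is *attached* to a good copy $i$ if $Z_i(g)\ge r$. In that case, at least a fraction $\kappa/2$ of the six-element subsets of $S_i$ are regular and lie in $W_g$. By double counting, at most $K_1=2K_0/\kappa$ cells are attached to each good copy.

The cells attached to copy $i$ are independent of the other copies. By (7), the expected total score of all attached cells is at most
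$$mK_1(k+Cmk\Delta)\le CK_1mk.$$

*3) The other cells.* Fix $g$, put $v=\max(1,k\Delta^{1/8})$, and define
$$U=\sum_iZ_i\,1\{Z_i\le v\},\qquad J=\#\{i:Z_i>v\}.$$
If $g$ is not attached to any copy, its score is at most $U+rJ$. Put $h=(1-\varepsilon)k$. Since $23r\le\varepsilon k/2$, the overflow of such a cell is at most
$$(U-h)_++r(J-23)_+. \tag{12}$$
We bound the expectation of (12) without conditioning on attachment.

If $Z_i>v$, then $Z_i\ge2$, so $Z_i(Z_i-1)\ge v^2/2$. By (7),
$$\operatorname{Prob}\{Z_i>v\}\le Ck^2\Delta^{3/2}/v^2\le C\Delta^{5/4}.$$
Independence gives
$$E(J-23)_+\le E\binom J{24}\le(Cm\Delta^{5/4})^{24}\le C\Delta^6.$$
Summed over all cells, the second term of (12) contributes at most $Ck$.

The terms of $U$ are independent and lie in $[0,v]$. Their total mean is at most $\mu=Cmk\Delta$. Choose the constant in $m\Delta\le c$ so that $e\mu/h\le1/2$. With $\lambda=\ln(h/\mu)\ge1$, the exponential moment bound gives
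$$E(U-h)_+\le v\,Ee^{\lambda(U-h)/v}\le v\,(e\mu/h)^{h/v}.$$
If $v=1$, this is at most $(Cm\Delta)^{(1-\varepsilon)k}$. If $v>1$, then $h/v\ge\Delta^{-1/8}/2$, and it is at most $Ck\Delta^6$. Summing over the cells proves (11). □

PROOF (of Theorem 2(c)). Put $\beta=\varepsilon\delta/24$ and $m=\lceil N/(\beta k)\rceil\le C_\varepsilon N/k$. If $m\Delta$ exceeds the constant in Lemma 5, the asserted bound exceeds $M$ for large enough $C_\varepsilon$, and we report all cells. Otherwise proceed as follows.

1. Add $m-1$ independent synthetic instances to the image.
2. Minimize $F(w)$ subject to $0\le w\le1$ and $\sum_x(1-w(x))\le2\beta mk$. This is a linear program. Select the minimizer by a fixed rule that sees only the unlabeled features.
3. Report the cells with $H_w(g)\ge(1-\varepsilon/4)k$.

Fix $B$. The heap features are almost surely distinct and outside $B$, and the weights are a function of $Y_m$. By symmetry, the $m$ quantities $\sum_{x\in S_i}(1-w(x))$ have the same expectation. Their sum is at most $2\beta mk$, so each expectation is at most $2\beta k$. The real object therefore loses more than $\varepsilon k/4$ of its weight with probability at most $8\beta/\varepsilon=\delta/3$. Otherwise its cell is reported.

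Apply Lemma 5 with $\beta'=\beta\delta/3$. Except with probability $\delta/3$, at most $\beta m$ copies are bad. The weights $w_0$, extended by zero on $B$, are then feasible, because $N\le\beta mk$. Hence $F(w)\le F(w_0)$. Except with a further probability $\delta/3$, $F(w_0)$ is at most $3/\delta$ times the right side of (11).

Each reported cell contributes at least $\varepsilon k/4$ to $F(w)$. Thus, with probability at least $1-\delta$, the list has the asserted size and contains the true cell. Truncating longer lists completes the proof. □

## 5 THE NECESSARY NUMBER OF HYPOTHESES

PROOF (of Theorem 2(a), and hence of the lower bound in (b)). Consider a procedure that reports at most $L$ cells and succeeds with probability at least $1/2$.

*1) Decoys.* Let the scene be a heap of $m=1+\lfloor N/k\rfloor$ objects. By symmetry, the success probability is the expected fraction of copies whose cell is reported. A copy shares its cell with another copy with probability at most $m/M$, which is at most $1/4$ for small $\Delta$. Of the remaining copies, at most $L$ are reported. Hence $1/2\le L/m+1/4$, and $L\ge N/(4k)$.

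*2) Uniform clutter.* Let $B$ consist of $N$ independent uniform points, and list the $N+k$ features in random order. Let $n_t$ be the number of features in $V_t^\Delta$. Given $t$, their joint density is
$$\binom{N+k}{k}^{-1}\sum_{|I|=k}\ \prod_{i\in I}f_t(x_i)\ \le\ \Big(\frac{c_0n_t}{N\Delta}\Big)^k.$$
Since $En_t\le k+CN\Delta\le Ck$, Markov's inequality gives a constant $C$ such that $n_t\le Ck$ with probability at least $3/4$. This event and success occur together with probability at least $1/4$.

If all the features were uniform and independent of $t$, the success probability would be at most $L/M$. Changing measure gives
$$\frac14\le\Big(\frac{Ck}{N\Delta}\Big)^k\frac LM.$$
Together with (2) and the decoy bound, this proves the assertion. □

## 6 THE COST OF RELYING ON CONSISTENCY

Call a deterministic procedure *monotone* if adding features never removes a cell from its list. Thresholding the number of consistent features is monotone. So is any rule that accepts a hypothesis whenever some subset of the data passes a fixed test, however elaborate.

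The next claim shows that such procedures are far from optimal. It also shows that the independence assumption cannot be dropped.

**CLAIM 6.** *In the model of Section 2.2, let $k\le N\le k/\Delta$.*

*(a) Suppose that the clutter may depend on the pose. Any procedure that succeeds with probability at least $1/2$ against all such clutter must be able to report $c(N/k)^6$ cells on some image with at most $N$ features.*

*(b) Suppose that a monotone procedure succeeds with probability at least $1/2$ without clutter. Then there is a fixed $B$, with $|B|\le N$, such that it reports at least $c(N/k)^6$ cells on $S+B$, for every $S$.*

PROOF. If $N/k$ is bounded by a constant, (a) only requires a nonempty list. Otherwise divide $T$ into congruent cubes $Q$ of side $\Delta'$, where $\Delta'\ge\Delta$ is within a factor two of a small constant times $N\Delta/k$. The set $G_Q=\bigcup_{t\in Q}V_t^\Delta$ has area at most $C\Delta'$. Put $\lambda=101c_0k/\Delta$, and choose the small constant so that $\lambda\operatorname{area}(G_Q)\le N/20$.

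For $t\in Q$, let $B_t$ be a Poisson process of intensity $\lambda1_{G_Q}-kf_t$. Compare $S+B_t$ with a Poisson process $X_Q$ of intensity $\lambda1_{G_Q}$. Each is the sum of a Poisson process of intensity $\lambda1_{G_Q}-101kf_t\ge0$ and an independent sample from $f_t$. The sample sizes are $n_1+k$ and $n_1+n_2$, respectively, where $n_1,n_2$ are independent Poisson variables with means $100k$ and $k$.

The distribution of $n_1$ is unimodal, with largest atom at most $(100k)^{-1/2}$. A shift by $j$ therefore changes it by at most $|j|(100k)^{-1/2}$ in total variation. Since $E|n_2-k|\le\sqrt k$, the two images are within total variation distance $1/10$.

Erase $B_t$ when it has more than $N/2$ features, an event of probability at most $1/10$. As we may assume $N\ge2k$, the image now has at most $N$ features. Let $L$ bound the list size on such images, and truncate all other lists to this size. Given $Q$, the process $X_Q$ is independent of $t$. Hence
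$$\tfrac12\le L(\Delta/\Delta')^6+\tfrac15,$$
which proves (a).

A monotone procedure as in (b) also succeeds against this pose-dependent clutter. By (a), it reports $c(N/k)^6$ cells on some image with at most $N$ features. Take that image as $B$ and use monotonicity again. □

In Example 1 with $\nu=1/2$ and $k=11$, the optimal list has order $N$, while every monotone procedure needs order $N^6$.

## 7 FEATURES WITH SLOPE AND CURVATURE

The value of features carrying slope or curvature is raised as a question at the end of [1]. We answer it in our model when all components are measured to accuracy $\Delta$.

Put $\sigma=2$ for features with tangent direction, and $\sigma=3$ for features with tangent direction and curvature. An instance becomes a curve in a bounded feature space of dimension $\sigma+1$. Replace (1) by the assumption that $f_t\le c_0\Delta^{-\sigma}$ and that $f_t$ is supported within distance $\Delta$ of this curve.

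**COROLLARY 7.** *For a closed regular analytic boundary other than an ellipse, fixed $k$, and $k\le N\le\Delta^{-\sigma}$,*
$$L^*(N,k)\asymp N+\Delta^{-6}(N\Delta^\sigma)^k.$$

PROOF. Let $q=6/\sigma$. The map from $(t,u_1,\ldots,u_q)$ to the $q$ exact features is a map between spaces of dimension $6+q$.

Suppose that $(\dot t,\dot u)$ lies in the kernel of its derivative, and put $\xi=A^{-1}\dot t$. Write the transformed curve locally as a graph. The variation of the graph is a nonvanishing multiple of $\psi_\xi$. Hence $\psi_\xi$ and its first $\sigma-1$ derivatives vanish at each $u_i$.

The functions $\psi_\xi$ form a six-dimensional space of analytic functions. The Wronskian of any nonzero subspace is nonzero almost everywhere. Thus each random $u_i$ lowers the dimension of the admissible $\xi$ by $\sigma$, and the derivative is almost everywhere invertible.

The proof of (8) now applies to $q$ features, with a ball in the feature space in place of the disc. The cover sets have volume at most $C\Delta^\sigma$. In Section 4.2, replace the right side of (9) by $K\Delta^{-\sigma\max(|I|-q,0)}$. The factors in (10) become $m\Delta^{\sigma\min(|I|,q)}$, which gives the upper bound. Section 5 gives the lower bound with $N\Delta^\sigma$ in place of $N\Delta$, since $m/M\le C\Delta^3$ is still small. □

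## 8 DISCUSSION

Probabilistic analyses of recognition are open to the objection that real clutter is not random. Theorem 1 answers this objection whenever the clutter is independent of the object. It is enough to analyze one random scene, a heap of copies, and the conclusion transfers to all clutter. For the planar objects considered here, the only essential cost beyond that of uniform clutter is the list of possible decoys. Claim 6 shows that attaining this requires a procedure that can withdraw a hypothesis when further features appear.

The object model must be known, although bounded errors in it are tolerable. If the true conditional distribution of $(\theta,S)$ given the clutter is at most $K$ times the model distribution, a change of measure multiplies the risk bound by at most $K$.

Several questions remain open. The procedure of Theorem 1 is not efficient, and we do not know whether its factor $\log k$ is needed. Polygons and growing libraries are covered by Theorem 1, but we have not evaluated their heap risks. Theorem 2 does not treat faint objects, with $k<N\Delta$, and its constants have not been optimized for practical image sizes.
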